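\documentclass[12pt]{amsart}
\usepackage{amssymb,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Gm}{\mathbb G_m}
\newcommand{\M}{\mathcal M}
\newcommand{\Sol}{\mathcal S}
\DeclareMathOperator{\dl}{dl}

\begin{document}

\title[Explicit hypercontractive constants]{The limits of explicit formulas for the hypercontractive constants of $\Z_3$ and biased bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cao, Fan, Han, Qiu and Wang determined the optimal hypercontractive constant $r_{p,q}(\Z_3)$, $1<p<q<\infty$, through an implicit system of equations. They conjectured that explicit expressions exist only on the three curves
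\[
p=2,\qquad q=2,\qquad 1/p+1/q=1.
\]
We prove two forms of this conjecture. First, in any range where $p$ is bounded and $q$ is bounded away from $1$, there are {\it only finitely many} rational pairs $(p,q)$ off these curves for which $r_{p,q}(\Z_3)$ is expressible by radicals. This includes the whole range $p\le2\le q$. Second, every arc along which $p$, $q$ and $r_{p,q}(\Z_3)$ are elementary, or even Liouvillian, functions of a parameter lies on one of the three curves. Both results hold for biased Bernoulli random variables with a fixed bias, which in the first result is assumed algebraic.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Main results}
Let $1<p<q<\infty$ and write $p^*=p/(p-1)$. On a finite probability space, consider the noise operator $T_rf=rf+(1-r)\mathbb Ef$ and the largest $r\in[0,1]$ such that
\[
\|T_rf\|_q\le\|f\|_p\quad\text{for all } f.
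\]
This number is denoted by $r_{p,q}(\Z_3)$ for the uniform measure on $\Z_3$, and by $\sigma_{p,q}(\lambda)$ for two points of masses $\lambda$ and $1-\lambda$. The classical value $\sigma_{p,q}(1/2)=\sqrt{(p-1)/(q-1)}$ of \cite{Bon,Bec} is also the optimal constant for the word-length semigroup on every $\Z_n$ with $n\ge4$; see \cite{Yao}.

From now on $\lambda\in(0,1/2)$ is fixed and $\theta=(1-\lambda)/\lambda>1$. One has $r_{p,q}(\Z_3)=\sigma_{p,q}(1/3)$; see \cite{Wolff,CFHQW}. The known explicit values are the following, where $1<p<2$:
\begin{itemize}
\item $\sigma_{p,2}(\lambda)^2=\sigma_{2,p^*}(\lambda)^2=\sinh(\frac1{p^*}\log\theta)/\sinh(\frac1p\log\theta)$, by Oleszkiewicz \cite{Ole} in 2003, extended to all finite spaces by Wolff \cite{Wolff} in 2007.
\item $\sigma_{p,p^*}(\lambda)=\sigma_{p,2}(\lambda)^2$, by Cao, Fan, Han, Qiu and Wang \cite{CFHQW} in 2026.
\end{itemize}

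\begin{definition*}
The pair $(p,q)$ is {\it special} if $p=2$, $q=2$ or $q=p^*$.
\end{definition*}

For general exponents, \cite[Theorems 1.2 and 1.6]{CFHQW} give
\begin{equation}\label{sigma}
\sigma_{p,q}(\lambda)=\frac{(1+\theta x)(1-y)}{(1+\theta y)(1-x)}\in(0,1)
\end{equation}
for some positive $x,y\ne1$ satisfying
\begin{equation}\label{system}
\left\{\begin{aligned}
&\frac1{1+\theta x}\Big(\frac{1+\theta x^p}{1+\theta}\Big)^{1/p}=\frac1{1+\theta y}\Big(\frac{1+\theta y^q}{1+\theta}\Big)^{1/q},\\
&\frac{(1-x)(1-x^{p-1})}{1+\theta x^p}=\frac{(1-y)(1-y^{q-1})}{1+\theta y^q}.
\end{aligned}\right.
\end{equation}
We shall use this fact, but not the uniqueness of $(x,y)$.

How far can this implicit description be improved? Just before their Corollary 1.4, the authors of \cite{CFHQW} conjecture that $r_{p,q}(\Z_3)$ has an explicit expression only for special pairs. They show that it is algebraic for rational $p,q$, and find by computer that $r_{3,6}(\Z_3)$ has Galois group $S_{20}$. As far as we know, this pair and its dual are the only ones for which a radical expression has been ruled out. Our first result deals with individual values.

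\begin{theorem}\label{thm-rad}
Let $\lambda\in(0,1/2)$ be algebraic, and let $\kappa>1$ and $\varepsilon>0$. For all but finitely many non-special rational pairs $1<p<q$ with $\max(p,q^*)\le\kappa$, the following hold:
\begin{enumerate}
\item $\sigma_{p,q}(\lambda)$ is not expressible by radicals over $\Q(\lambda)$, that is, its Galois group is not solvable;
\item its degree is at least $H^{1-\varepsilon}$, where $H$ is the larger of the numerators of $p$ and $q$ in lowest terms.
\end{enumerate}
\end{theorem}

Taking $\kappa=2$ and $\kappa=\max(p,p^*)$, we obtain

\begin{corollary}
With finitely many exceptions, for rational $1<p<2<q$ the number $r_{p,q}(\Z_3)$ is expressible by radicals if and only if $q=p^*$. For each rational $p>1$ other than $2$, it is expressible by radicals for only finitely many rational $q>p$.
\end{corollary}

\begin{remark*}
We do not determine the finite exceptional set, which may be empty. Theorem~\ref{thm-rad} also leaves open whether there are infinitely many exceptions with $p,q\to\infty$ or, dually, $p,q\to1$.
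\end{remark*}

Our second result deals with formulas, which may now contain exponentials, logarithms and integrals.

\begin{definition*}
A {\it Liouvillian tower} is a chain of differential fields $\CC=k_0\subset\dots\subset k_n$ with $k_j=k_{j-1}(w_j)$, where $w_j$ is algebraic over $k_{j-1}$, or $w_j'\in k_{j-1}$, or $w_j'/w_j\in k_{j-1}$. A real analytic function on an open interval $I$ is {\it Liouvillian} if it belongs to such a tower of fields of meromorphic functions near $I$.
\end{definition*}

\begin{theorem}\label{thm-liou}
Let $\lambda\in(0,1/2)$, and let $t\mapsto(p(t),q(t))$, $t\in I$, be a nonconstant analytic arc with $1<p<q$. If $p$, $q$ and $\sigma_{p,q}(\lambda)$ are Liouvillian functions of $t$, then $p\equiv2$, $q\equiv2$ or $q\equiv p^*$.
\end{theorem}

By the formulas above, all three cases occur, and $\sigma_{p,q}(\lambda)$ is nonconstant on each such arc. Hence we have

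\begin{corollary}
For real $p>1$, the function $q\mapsto\sigma_{p,q}(\lambda)$ is Liouvillian on some interval if and only if $p=2$. No arc of a level set $\{(p,q):\sigma_{p,q}(\lambda)=r\}$, $0<r<1$, has a Liouvillian parametrization.
\end{corollary}

\subsection{Outlines for the proofs}
The point $z=(x,x^{p-1},y,y^{q-1})$ lies on an algebraic threefold $V$ which does not depend on $(p,q)$. Both proofs start from one differential identity on $V$, namely \eqref{key}.

\textbf{From the constant to the extremizer.} A simple optimal value could have a complicated extremizer. The identity rules this out for non-special pairs. If $p,q,\sigma$ are Liouvillian, then so is $z$. If $p,q$ are rational, then $z$ has degree $H^{o(1)}$ over $\Q(\lambda,\sigma)$. The second statement uses point counting in the manner of Pila and Zannier \cite{PZ}.

\textbf{Liouvillian arcs.} The system \eqref{system} gives a cubic relation between seven logarithms. At the top of a Liouvillian tower this becomes an identity between affine forms, which we solve by factorization. The use of differential forms to prove insolvability goes back to Rosenlicht \cite{Ros69}. Zong and Song \cite{ZS} recently applied it to another optimal value, the relative entropy of entanglement, also by recovering the optimizer.

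\textbf{Small heights.} Following Habegger's method \cite{Hab}, we bound the height of $z$. Thus its field contains numbers of very small height. If $\sigma$ is expressible by radicals, we find many conjugates of $z$ in one field of degree $H^{O(1)}$. This forces many points of a fixed hypersurface into a multiplicative group of bounded rank, and leads to a contradiction. The idea of opposing a Lehmer-type bound to a uniform count of such points is due to Amoroso and Masser \cite{AM}. See also Amoroso and David \cite{AD22} on the size of Galois groups of lacunary polynomials.

{\flushleft\bf Organization of the paper:} Section~\ref{S:prelim} states the tools. Section~\ref{S:V} studies $V$. Theorem~\ref{thm-liou} is proved in Section~\ref{S:liou}. Section~\ref{S:heights} contains the height and degree estimates, and Section~\ref{S:rad} proves Theorem~\ref{thm-rad}.

\section{Preliminaries}\label{S:prelim}

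\subsection{Differential forms}
Let $\M$ be an algebraic closure of the field of meromorphic functions on a disc. Let $k\supset\CC$ be an algebraically closed differential subfield, and $d:\M\to\Omega_{\M/k}$ the universal derivation. Write $\dl u=du/u$. Note that in $\Omega_{\M/k}$ this is in general different from $d(\log u)$. We use two facts from \cite{Ax,Ros76}.
\begin{itemize}
\item[(a)] If forms $\dl u_i-dv_i$ with $u_i'/u_i-v_i'\in k$ are linearly dependent over $\M$, then they are linearly dependent over $\CC$.
\item[(b)] If $\sum c_j\dl u_j=dv$, where the $c_j\in\CC$ are linearly independent over $\Q$, then all $u_j\in k$.
\end{itemize}

\begin{lemma}\label{lem-forms}
Suppose that $u_i'/u_i-v_i'\in k$ and $\sum f_i(\dl u_i-dv_i)=0$ with $f_i\in\M$. Then $\sum f_i\nu(u_i)=0$ for every homomorphism $\nu:\M^*/k^*\to\Q$.
\end{lemma}

\begin{proof}
By (a), the relations between these forms are spanned by relations with constant coefficients. So we may assume $f_i=\sum_jn_{ij}c_j$, with $n_{ij}\in\Z$ and $c_j$ as in (b). Then $\prod_iu_i^{n_{ij}}\in k$ for each $j$, and the claim follows.
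\end{proof}

Since $\Q$ is divisible, the lemma applies to any $\Q$-valued valuation, trivial on $k$, of a subfield containing the $u_i$.

\subsection{Arithmetic tools}
Let $h$ be the absolute logarithmic Weil height. A {\it coset} will mean a translate of a subtorus of $\Gm^n$ of positive dimension.
\begin{itemize}
\item[(A)] (Amoroso--David \cite{AD99}) If $u_1,\dots,u_m$ are multiplicatively independent elements of a number field of degree $D$, then $h(u_1)\cdots h(u_m)\ge c(m,\varepsilon)D^{-1-\varepsilon}$ for every $\varepsilon>0$, with $c(m,\varepsilon)>0$.
\item[(B)] (R\'emond \cite{Rem}, after \cite{ESS}) Let $\mathcal X\subset\Gm^n$ be a hypersurface over $\overline\Q$, and let $\mathcal X^\circ$ be the complement of the union of the cosets contained in $\mathcal X$. The number of points of $\mathcal X^\circ$ in a subgroup of $\Gm^n(\overline\Q)$ of finite rank is bounded in terms of $\mathcal X$ and the rank only.
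\item[(C)] (P\'alfy \cite{Pal}, Wolf \cite{Wolf}) A primitive solvable permutation group of degree $n$ has order at most $n^4$.
\item[(D)] (Pila--Wilkie \cite{PW}) Let $\Sigma\subset\R^n$ range over a definable family. The number of rational points of $\Sigma$ with numerators and denominators bounded by $N$, and lying on no connected semialgebraic subset of $\Sigma$ of positive dimension, is $O_\varepsilon(N^\varepsilon)$, uniformly in $\Sigma$.
\end{itemize}
Here {\it definable} refers to the o-minimal structure $\R_{\mathrm{an},\exp}$. It has definable choice and analytic cell decomposition \cite{DM}. In particular, a definable surjection onto an interval has an analytic section over a subinterval.

\section{The threefold of extremizers}\label{S:V}

\subsection{Coordinates and the basic identity}
For $z=(x,\xi,y,\eta)$ put
\[
X=x\xi,\quad Y=y\eta,\quad A=\frac{1+\theta X}{1+\theta},\quad B=\frac{1+\theta Y}{1+\theta},\quad C=\frac{1+\theta x}{1+\theta y}.
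\]
We call $x,X,A,y,Y,B,C$ the {\it seven functions}. Let $\rho(u)=(1-u)/(1+\theta u)$. Define $V$ as the set of $z\in(\CC\setminus\{0,1,-1/\theta\})^4$ such that
\begin{equation}\label{V}
r:=\frac{\rho(y)}{\rho(x)}=\frac{\rho(\xi)}{\rho(\eta)},
\end{equation}
subject to the open conditions
\begin{equation}\label{open}
AB\ne0,\qquad r\notin\{1,-\theta,-1/\theta\},\qquad(\theta+r)\eta+(1+\theta r)y\ne0.
\end{equation}
Equation \eqref{V} says that
\begin{equation}\label{mu}
y=\mu(x),\quad\xi=\mu(\eta),\quad\text{where}\quad\mu(u)=\frac{(\theta+r)u+1-r}{\theta(1-r)u+1+\theta r}.
\end{equation}
The M\"obius map $\mu$ has four nonzero coefficients, and $(x,\eta,r)$ identifies $V$ with a Zariski open subset of $\CC^3$. Since $(1+\theta x)(1+\theta\xi)+\theta(1-x)(1-\xi)=(1+\theta)^2A$, equation \eqref{V} is equivalent to each of
\begin{align}
J&:=\frac{\theta(1+X-x-\xi)}{(1+\theta)^2A}=\frac{\theta(1+Y-y-\eta)}{(1+\theta)^2B},\label{J}\\
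1-J&=\frac{(1+\theta x)(1+\theta\xi)}{(1+\theta)^2A}=\frac{(1+\theta y)(1+\theta\eta)}{(1+\theta)^2B}.\label{1-J}
\end{align}
Note that $J\neq0$ on $V$. When $\ell$ stands for $\log$, for $\dl$ or for a valuation, define $\tau(\ell)=(\tau_1(\ell),\tau_2(\ell),\tau_3(\ell))$ by
\[
\tau_1(\ell)=\frac{\ell(X)}p-\ell(x),\quad\tau_2(\ell)=\frac{\ell(Y)}q-\ell(y),\quad\tau_3(\ell)=\frac{\ell(A)}p-\frac{\ell(B)}q-\ell(C).
\]

Let $\Sol$ be the set of $z\in V$ with positive coordinates and $0<r<1$ such that $\tau(\log)=0$ for some $1<p<q<\infty$. Such a point determines $(p,q)$, and its four coordinates lie on the same side of $1$. By \eqref{sigma} and \eqref{system}, {\it for every $(p,q)$ there is $z\in\Sol$ with these exponents and with $r=\sigma_{p,q}(\lambda)$}.

The {\it duality} $(x,\xi,y,\eta)\mapsto(\eta,y,\xi,x)$ preserves $\Sol$ and $r$, exchanges $X$ and $Y$, and replaces $(p,q)$ by $(q^*,p^*)$. This follows from \eqref{1-J}, as in \cite[Lemma 1.3]{CFHQW}. Moreover, for $z\in\Sol$,
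\begin{equation}\label{XY}
X=Y\quad\text{or}\quad\{x,\xi\}\cap\{y,\eta\}\ne\emptyset\qquad\Longrightarrow\qquad q=p^*.
\end{equation}
Indeed, \eqref{J} or \eqref{V} gives $\{x,\xi\}=\{y,\eta\}$, and $x\ne y$ because $r\ne1$.

Put $g(u)=\theta u/(1+\theta u)$, $\alpha=g(X)$ and $\beta=g(Y)$. Direct differentiation gives
\begin{equation}\label{drho}
J\dl\rho(u)=\begin{cases}(\alpha-g(u))\dl u,&u=x,\xi,\\(\beta-g(u))\dl u,&u=y,\eta.\end{cases}
\end{equation}
Since $\dl A=\alpha\dl X$, $\dl B=\beta\dl Y$ and $\dl C=g(x)\dl x-g(y)\dl y$, we obtain the basic identity
\begin{equation}\label{key}
\alpha\,\tau_1(\dl)-\beta\,\tau_2(\dl)-\tau_3(\dl)=J\dl r.
\end{equation}

\subsection{Three rigidity lemmas}

\begin{lemma}\label{lem-fibres}
Let $1\le p\le q\le\infty$ with $p<\infty$ and $q>1$. Every local branch of $\tau(\log):V\to\CC^3$ has discrete fibres.
\end{lemma}

\begin{proof}
Otherwise some fibre contains a nonconstant holomorphic disc. On it $r$ is constant by \eqref{key}, and $\dl\xi=(p-1)\dl x$, $\dl y=(q^*-1)\dl\eta$. By these relations and \eqref{mu}, if one coordinate is constant then all are. So none is constant, $p>1$, $q<\infty$, and
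\[
\xi=c_1x^{p-1},\qquad\eta=c_2\,\mu(x)^{q-1}.
\]
As $\xi=\mu(\eta)$, these two functions of $x$ have the same Schwarzian derivative:
\[
p(2-p)=q(2-q)\big(x\mu'(x)/\mu(x)\big)^2.
\]
The last factor is nonconstant, so $p=q=2$. Then $\mu(c_2\mu(x))=c_1x$ identically, and $x=0$ gives $(\theta+r)c_2+1+\theta r=0$. Since $c_2=\eta/y$, this contradicts \eqref{open}.
\end{proof}

\begin{lemma}\label{lem-level}
Let $z$ be a holomorphic map from a disc to $V$, let $k\subset\M$ be as in Section~\ref{S:prelim}, and let $p,q\in k\setminus\{0,1,2\}$ be distinct. Suppose that $r\in k$ and $\tau(\log)\in k^3$. Then $\tau(\nu)=0$ for every discrete valuation $\nu$ of $k(z)/k$.
\end{lemma}

\begin{proof}
In $\Omega_{\M/k}$ we have $dr=0$ and $d(\tau_i(\log))=0$. So the left side of \eqref{key} vanishes, and it still vanishes when each $\dl u$ is replaced by $\dl u-d(\log u)$. Lemma~\ref{lem-forms} gives
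\begin{equation}\label{keynu}
\alpha\,\tau_1(\nu)-\beta\,\tau_2(\nu)=\tau_3(\nu)\quad\text{for all }\nu.
\end{equation}
We also claim that
\begin{equation}\label{units}
\nu(X)=\nu(Y)=0,\ \ \nu(A)=\nu(B)\quad\Longrightarrow\quad\nu(x)=\nu(y)=\nu(C)=0.
\end{equation}
Indeed, the two numerators in \eqref{1-J} then have equal valuations. The first is negative exactly when $\nu(x)\ne0$, and the second exactly when $\nu(y)\ne0$. But $\nu(x)\nu(y)=0$, because $\mu(0),\mu(\infty)\in k^*$. Thus $\nu(x)=\nu(y)=0$. By \eqref{mu}, $C\in k[x]$ and $1/C\in k[y]$, so $\nu(C)=0$ as well.

Assume that $\tau(\nu_0)\ne0$ for some $\nu_0$. By \eqref{units}, $X$ and $Y$ are not both in $k$.

Suppose $X\in k$ and $Y\notin k$. Then \eqref{keynu} forces $\tau_2(\nu)=0$, that is, $\nu(\eta)=(q-1)\nu(y)$ for all $\nu$. Here $k(z)=k(y)$, and $\eta$ is a M\"obius function of $y$. At $y=0$ we get $q-1\in\{0,\pm1\}$, which is excluded. The case $Y\in k$, $X\notin k$ is symmetric.

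Finally suppose $X,Y\notin k$. Then \eqref{keynu} for $\nu_0$ gives $\beta=c\alpha+c'$ with $c\in k^*$, $c'\in k$. Choose $\nu$ with $\nu(\alpha)<0$. Then $\nu(A)=\nu(B)>0$ and $\nu(X)=\nu(Y)=0$. By \eqref{units},
\[
\tau(\nu)=\big(0,\,0,\,(1/p-1/q)\nu(A)\big),
\]
which contradicts \eqref{keynu}.
\end{proof}

\begin{lemma}\label{lem-W}
Let $p>1$ be rational, $p\ne2$, and let $k\supset\CC$ be algebraically closed. Let $z$ be a point of $V$ over an extension of $k$, with $x\notin k$, $Y\in k$ and $X=x^p$ for some choice of the power. Then $y$ and $W=A^{1/p}/C$ are multiplicatively independent modulo $k^*$.
\end{lemma}

\begin{proof}
By \eqref{J}, $k(z)$ is a function field in one variable. Take a zero and a pole of $x$. At these two places $1-J$ has the distinct nonzero values $1/(1+\theta)$ and $\theta/(1+\theta)$. Since $\eta=Y/y$, equation \eqref{1-J} shows that each of $g(y)$ and $g(\eta)$ takes two distinct finite values there. In particular $y\notin k$.

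A dependence would therefore give $\dl W=b\dl y$ with $b\in\Q$. By \eqref{drho},
\[
\dl W=J\dl\rho(x)+g(y)\dl y,\qquad J\dl\big(\rho(y)\rho(\eta)\big)=(g(\eta)-g(y))\dl y.
\]
Using $\rho(x)\rho(\xi)=\rho(y)\rho(\eta)$, we find
\[
\frac{g(\eta)-b}{b-g(y)}=\frac{\dl\rho(\xi)}{\dl\rho(x)}=(p-1)\frac{\xi(1-x)(1+\theta x)}{x(1-\xi)(1+\theta\xi)}.
\]
The right side vanishes at both places if $p>2$, and has a pole at both if $p<2$. So $g(\eta)=b$ at both places, or $g(y)=b$ at both. This is a contradiction.
\end{proof}

\section{Liouvillian arcs: proof of Theorem \ref{thm-liou}}\label{S:liou}

\begin{proposition}\label{prop-arcs}
Let $z:I\to\Sol$ be an analytic arc whose coordinates lie in a Liouvillian tower inside $\M$. If $(p,q)$ is nonconstant along it, then $p\equiv2$, $q\equiv2$ or $q\equiv p^*$.
\end{proposition}

Here the disc defining $\M$ is centred on $I$, and is small enough for $p$, $q$ and the real logarithms of the seven functions to extend holomorphically. We first deduce the theorem.

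\begin{proof}[Proof of Theorem \ref{thm-liou}]
Assume $p\not\equiv2$ and $q\not\equiv2$. On a subinterval, choose an analytic arc $z(t)\in\Sol$ with exponents $(p(t),q(t))$ and $r=\sigma_{p,q}(\lambda)$. Let $k$ be the union of all Liouvillian towers in $\M$. It is an algebraically closed differential field containing $p,q,r$. Lemma~\ref{lem-level} gives $\nu(X)=p\nu(x)$ and $\nu(Y)=q\nu(y)$ for all $\nu$.

If $x\notin k$, then $y=\mu(x)\notin k$, so $p$ and $q$ are rational constants, contrary to the hypothesis. Thus $x,y\in k$. Then $\xi=x^{p-1}$ and $\eta=y^{q-1}$ also lie in $k$, and Proposition~\ref{prop-arcs} applies.
\end{proof}

In the rest of this section we prove Proposition~\ref{prop-arcs} by contradiction. Thus $p\ne2$, $q\ne2$ and, by \eqref{XY}, $X\ne Y$ in $\M$. Also, $p$ and $q$ are not both in $\Q$.

\subsection{An identity between affine forms}
Let $k$ be the algebraic closure of the last field in the tower over which $z$ is not algebraic, and let $w$ be the next generator. Then $z\notin k^4$, $z$ is algebraic over $k(w)$, and $w'$ or $w'/w$ lies in $k$.

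Write $[u]$ for the class of $u$ in the vector space $\Gamma=(\M^*/k^*w^{\Z})\otimes\Q$. Thus $[u]=0$ means that $u$ is a {\it monomial} $cs^n$, where $c\in k^*$, $n\in\Z$ and $s$ is a root of $w$. We use one root $s$ for all monomials that occur. In the symmetric algebra of $\Gamma\otimes\M$, which is a polynomial ring over $\M$, put
\[
L_u=\log u+[u].
\]

\begin{lemma}
We have
\begin{equation}\label{cubic}
L_xL_AL_Y-L_yL_BL_X=L_CL_XL_Y.
\end{equation}
\end{lemma}

\begin{proof}
The seven logarithms satisfy this relation, since $\tau(\log)=0$. Let $R$ be any complex polynomial vanishing at them, and let $R_u$ denote the values of its partial derivatives there. Then $\sum R_u\,d(\log u)=0$. Hence $\sum R_u(\dl u-d(\log u))$ is a multiple of $dw$. Either $\dl w$ or $dw$ is a form of the type allowed in Lemma~\ref{lem-forms}. So $\sum R_u\nu(u)=0$ for every linear map $\nu:\Gamma\to\Q$.

Thus the derivative of $R$ in the direction $(\nu(u))_u$ also vanishes at the logarithms. By iteration and Taylor's formula, $R$ vanishes at $(\log u+\nu(u))_u$ for every $\nu$.
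\end{proof}

Two observations will be used repeatedly.
\begin{itemize}
\item If $[u]=\sum c_i[u_i]$, with $c_i\in\M$ and linearly independent $[u_i]$, then all $c_i\in\Q$.
\item If $X\notin k$, then $X$ and $A$ are multiplicatively independent modulo $k^*$. So $[X]$ and $[A]$ are not both zero, and $L_X,L_A$ are not proportional. The same holds for $Y,B$.
\end{itemize}
Put $a=\log A/\log X$ and $b=\log B/\log Y$. By duality, there are three cases.

\subsection{The case $X,Y\in k$}
Here \eqref{cubic} reads $L_C=aL_x-bL_y$. If $x,y,C$ were multiplicatively independent modulo $k^*$, their classes would span a space of dimension at least two. Then $[x],[y]$ would be independent, so $a,b\in\Q$ and $C=x^ay^{-b}$, which is absurd. Hence
\begin{equation}\label{dep}
x^i(1+\theta x)^l=c\,y^j(1+\theta y)^l,\qquad c\in k^*,\quad(i,j,l)\in\Z^3\setminus\{0\}.
\end{equation}
By \eqref{J}, $x+X/x$ is a nonconstant affine function of $y+Y/y$ over $k$, so $x,y\notin k$. If $y\in k(x)$, comparing degrees and poles gives $y\in k^*x^{\pm1}$. The constant terms in \eqref{J} then give $(1+X)/A=(1+Y)/B$, that is, $X=Y$, which is excluded.

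Therefore $y\mapsto Y/y$ is an automorphism of $k(x,y)$ over $k(x)$, and it preserves the right side of \eqref{dep}. Likewise $x\mapsto X/x$ preserves the left side. If $l=0$, this forces $i=j=0$. If $l\ne0$, both involutions fix $-1/\theta$, so $X=Y=\theta^{-2}$. Both conclusions are impossible.

\subsection{The case $X\notin k$, $Y\in k$}
Here $L_xL_A=L_X(L_C+bL_y)$. If $[X]\ne0$, then $L_X$ is irreducible and divides $L_x$, so $p\in\Q$. If $[X]=0$, then $[A]\ne0$, and comparing degrees gives $[x]=0$. In either event $L_x=L_X/p$, and so
\begin{equation}\label{case2}
L_A/p-L_C=bL_y.
\end{equation}
Suppose $p\in\Q$, and let $W=A^{1/p}/C$. By \eqref{case2}, either $y$ and $W$ are both monomials, or $b\in\Q$ and $W=y^b$. Both contradict Lemma~\ref{lem-W}.

Thus $p\notin\Q$, and $x,\xi,X$ are monomials with $\deg_sX\ne0$. By \eqref{case2}, the irrationality of $p$ forces $[y]$ to be a nonzero rational multiple of $[A]$. Hence $[C]\in\Q[A]$.

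Let $\nu$ be the order at a zero of $A\in k(s)$, extended to the algebraic closure of $k(s)$. Then $\nu(s)=0$ and $\nu(A)=1$, so $\nu(y)\ne0$. By \eqref{1-J},
\[
\nu(1+\theta x)+\nu(1+\theta\xi)-1=-|\nu(y)|.
\]
The first two terms are nonnegative integers. So they vanish, and $\nu(y)=\pm1$. Let $u\in\{y,\eta\}$ satisfy $\nu(u)=1$. Then $[u]=[A]$, and
\[
(1+\theta y)(1+\theta\eta)=\theta(u+c_1)(u+c_2)/u,\qquad\{c_1,c_2\}=\{1/\theta,\theta Y\},
\]
where we label so that $[1+\theta y]-[u+c_1]\in\Z[u]$. The class $[1+\theta x]-[u+c_1]$ lies in $\Q[A]$ and is killed by $\nu$, so it is zero. Together with \eqref{1-J}, this gives
\begin{equation}\label{binom}
[u+c_1]=[1+\theta x],\qquad[u+c_2]=[1+\theta\xi].
\end{equation}
Now $u=u_1+\theta Xu_1$, where $u_1=u/(1+\theta X)$ is a monomial. The terms $u_1$, $\theta Xu_1$ and $c_i$ are positive functions on $I$, so they cannot cancel. Thus the Laurent polynomial $u+c_i$ contains two terms whose degrees differ by $\deg_sX$. By \eqref{binom}, $|\deg_sx|=|\deg_s\xi|=|\deg_sX|\ne0$. This contradicts $X=x\xi$.

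\subsection{The case $X,Y\notin k$}
Put $e=\log Y/\log X$. This function is positive, and $e\ne1$ in $\M$.

{\flushleft\bf Subcase 1: $e\notin\Q$.} Suppose $[X]\ne0$. Then $L_X$ divides neither $L_A$ nor $L_Y$. So it divides $L_x$, and $p\in\Q$. Hence $q\notin\Q$, and the same reasoning gives $[Y]=0$. Now \eqref{cubic} reads $L_A/p-L_C=L_yL_B/\log Y$ with $[B]\ne0$. It follows that $[y]=0$ and $[A]/p-[C]=[B]/q$. So $q\in\Q$, a contradiction.

Therefore $[X]=0$, and $[Y]=0$ by duality. The quadratic part of \eqref{cubic} gives $e[x][A]=[y][B]$, so $[x]=[y]=0$. The linear part gives $[A]/p-[B]/q=[C]$. All seven functions now lie in $k(s)$. Taking orders at a zero of $A$, we find that $1/p$ or $1/p-1/q$ is an integer. This is impossible.

{\flushleft\bf Subcase 2: $e\in\Q$.} As functions of a root of $X$, the elements $X,A,B$ vanish at points with $|X|=0$, $\theta^{-1}$, $\theta^{-1/e}$ respectively. So they are multiplicatively independent modulo $k^*$, and at least two of $[X],[A],[B]$ are linearly independent. A linear relation between $L_X,L_A,L_B$ would be proportional to a rational one, and would give a multiplicative relation. Hence these three affine forms are linearly independent.

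Identity \eqref{cubic} reads $L_xL_A-e^{-1}L_yL_B=L_CL_X$. After homogenization, this is a linear syzygy between three independent variables. Therefore, for some $c_i\in\M$,
\[
L_x=c_1L_B+c_2L_X,\qquad e^{-1}L_y=c_1L_A+c_3L_X,\qquad L_C=c_2L_A-c_3L_B.
\]
The equation involving two independent classes shows that two of the $c_i$ are rational. Another equation then shows that the third is rational too. Thus
\[
x=B^{c_1}X^{c_2},\qquad y=A^{ec_1}Y^{c_3},\qquad Y=X^e,
\]
and $c_1\ne0$ because $(p,q)$ is nonconstant.

Continue these algebraic functions of $X$ to a zero of $A$. There $x,\xi,Y,B$ are holomorphic in $X$ and nonzero. By the two expressions in \eqref{1-J}, the order of $1-J$ is an integer $\ge-1$ and also equals $-e|c_1|$. So $e|c_1|=1$. At a zero of $B$, the same argument gives $|c_1|=1$. Hence $e=1$. This contradiction completes the proof of Proposition~\ref{prop-arcs}. \qed

\section{Heights and degrees of extremizers}\label{S:heights}

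From now on $\lambda$ is algebraic and $F=\Q(\lambda)$. Let $z\in\Sol$ have rational exponents $p,q$, with numerators $P,Q$ in lowest terms, and put $H=\max(P,Q)$. The map
\[
\phi=\exp\big(PQ\,\tau(\log)\big):V\to\Gm^3
\]
is a morphism over $F$, given by monomials of degree $O(H^2)$ in the seven functions. The fibre $\phi^{-1}(1)$ contains $z$, and it is finite by Lemma~\ref{lem-fibres}. So $z$ is algebraic, and B\'ezout's theorem gives
\begin{equation}\label{bezout}
[F(z):F]=O(H^6).
\end{equation}

\subsection{Bounded height}
Embed $V$ in $\mathbb P^7$ by $(1:x:X:A:y:Y:B:C)$, and let $h(z)$ be the corresponding height. The next proof follows \cite{Hab}.

\begin{proposition}\label{prop-height}
If $\max(p,q^*)\le\kappa$, then $h(z)$ is bounded in terms of $\lambda$ and $\kappa$.
\end{proposition}

\begin{proof}
Suppose $h(z_j)\to\infty$. Pass to a subsequence whose exponents converge to $(p_0,q_0)$, where $q_0=\infty$ is allowed. This pair satisfies the hypotheses of Lemma~\ref{lem-fibres}. Let $Z\subset V$ be a minimal closed subvariety over $\overline\Q$ containing infinitely many $z_j$, and discard the other terms. Then $Z$ is irreducible of dimension $n\ge1$, and each nonempty Zariski open subset of $Z$ contains all but finitely many $z_j$.

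By Lemma~\ref{lem-fibres}, some $n$ components of $\tau(\log)$, formed with $(p_0,q_0)$, are local coordinates at some smooth point of $Z$. For a large integer $N$, replace $1/p_0$ and $1/q_0$ by nearest elements of $N^{-1}\Z$, and call the resulting $n$ components $\tau'$. Then $\tau'$ maps a fixed neighbourhood biholomorphically onto a set containing a fixed ball. Hence the morphism $\psi=\exp(N\tau'):Z\to\Gm^n$ is generically finite of degree at least $c_1N^n$. Here and below, the $c_i>0$ do not depend on $N$.

Let $D_1,D_2$ be the two hyperplane classes on the closure of the graph of $\psi$ in $\mathbb P^7\times\mathbb P^n$. They are nef. Since $\psi$ is given by polynomials of degree $O(N)$, we have
\[
(D_2^n)\ge c_1N^n,\qquad(D_2^{n-1}\cdot D_1)\le c_2N^{n-1}.
\]
Siu's criterion \cite[Theorem 2.2.15]{Laz} says that $D_2-tD_1$ is big for rational $t>0$ with $(D_2^n)>nt\,(D_2^{n-1}\cdot D_1)$. We may take $t=c_3N$. A height attached to a big class is bounded below on a nonempty Zariski open set. So, for large $j$,
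\[
h(\psi(z_j))\ge c_3N\,h(z_j)-O_N(1).
\]
On the other hand, $\tau(\log)$ vanishes at $z_j$ for its own exponents. So for large $j$ the coordinates of $\psi(z_j)$ are among $X^a$, $Y^b$, $A^aB^{-b}$, with rational $|a|,|b|\le2$. Thus $h(\psi(z_j))\le8h(z_j)$. Fixing $N$ with $c_3N>8$ gives a contradiction.
\end{proof}

\subsection{The constant nearly determines the extremizer}

\begin{proposition}\label{prop-r}
If $p\neq2$ and $q\ne2$, then $[F(z):F(r)]=O_{\lambda,\varepsilon}(H^\varepsilon)$ for every $\varepsilon>0$.
\end{proposition}

\begin{proof}
Let $V_r\subset V$ be the level set of $r$ through $z$. Using principal logarithms, define
\[
\Phi=\tau(\log)/(2\pi i):V_r\to\CC^3,\qquad\Sigma=\Phi(V_r)\cap\R^3.
\]
These form definable families with real parameters $(p,q,r)$. The fibres of $\Phi$ are discrete by Lemma~\ref{lem-fibres}. By o-minimality they are finite, of uniformly bounded size. The conjugates of $z$ over $F(r)$ lie in $V_r\cap\phi^{-1}(1)$, so $\Phi$ sends them to $(PQ)^{-1}\Z^3\cap[-2,2]^3$. By (D), it suffices to show that $\Sigma$ contains no semialgebraic arc.

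Suppose that it contains one. Parametrize a subarc by algebraic functions of $t$, lift it analytically to $V_r$, and extend the lift to a disc. Apply Lemma~\ref{lem-level} with $k=\overline{\CC(t)}$. Along the lift, the coordinates of $\phi$ have valuation zero everywhere, so they lie in $k$. Thus $\tau_i(\log)$ and $\exp(PQ\,\tau_i(\log))$ are both algebraic functions of $t$. This forces every $\tau_i(\log)$ to be constant, a contradiction.
\end{proof}

\subsection{A second degree estimate}
The following will be used when $P$ is much smaller than $Q$.

\begin{proposition}\label{prop-Y}
If $p\ne2$, then $[F(z):F(Y)]=O(P^4)$, with an absolute implied constant.
\end{proposition}

\begin{proof}
Let $Z\subset V$ be defined by fixing the value of $Y$ and imposing $X^{P/p}=x^P$. It is a curve of degree $O(P)$ over the real field $E=F(Y)$. By \eqref{J}, $x$ is nonconstant on each of its components. The function $U=A^{P/p}C^{-P}$ is given by polynomials of degree $O(P)$. So on $Z$ the functions $y$ and $U$ satisfy a nonzero polynomial relation over $E$ of degree $O(P^2)$.

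At the point $z$ we have $y=Y^{1/q}$ and $U=B^{P/q}$. These are positive real radicals over $E$. Such radicals are linearly independent over $E$ as soon as no quotient of two of them lies in $E$; compare \cite{Mor}. Indeed, a positive radical outside $E$ has minimal polynomial $t^n-c$ with $n>1$, hence trace zero. One divides a relation by one of its terms and takes the trace.

It follows that $y^iU^j$ takes a value in $E$ at $z$, for some $(i,j)\ne(0,0)$ of size $O(P^2)$. By Lemma~\ref{lem-W}, this function is nonconstant on each component of $Z$. By B\'ezout's theorem it takes that value at $O(P^4)$ points of $Z$. These include all conjugates of $z$ over $E$.
\end{proof}

\section{Absence of radicals: proof of Theorem \ref{thm-rad}}\label{S:rad}

\subsection{Small points in solvable extensions}
We call a finite extension {\it solvable} if its normal closure has a solvable Galois group.

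\begin{proposition}\label{prop-solv}
Let $\mathcal X\subset\Gm^n$ be a hypersurface over $F$, and let $\gamma>0$. There is $\delta\in(0,1/3]$ such that the following holds for all large $H$. Let $F\subset E\subset K$ be number fields with $E/F$ solvable, and let $v\in\mathcal X(K)$. Assume that
\[
H^{1/2}\le[K:F]\le H^7,\qquad[K:E]\le H^\delta,\qquad[K:F(v)]\le H^\delta,
\]
and that each coordinate of $v$ is an integer power of an element of $K^*$ of height at most $H^{-\gamma}$. Then $v$ lies on a coset contained in $\mathcal X$.
\end{proposition}

\begin{proof}
By (B), choose an integer $M\ge3$ such that every subgroup of rank at most $30n/\gamma$ contains fewer than $M$ points of $\mathcal X^\circ$. Put $\delta=1/M$.

Take a maximal chain of fields $F=E_0\subset\dots\subset E_m=E$. Let $j$ be the largest index with $[K:E_j]\ge MH^\delta$. It exists for large $H$, and $j<m$. Let $\widetilde E$ be the normal closure of $E_{j+1}/E_j$. Its Galois group is solvable, and it is primitive because the chain is maximal. By (C),
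\[
[\widetilde E:F]\le[E_{j+1}:F]^4\le H^{28}.
\]
We have $[E_j(v):E_j]\ge[K:E_j]H^{-\delta}\ge M$. So we can choose $M$ embeddings of $K$ over $E_j$ which send $v$ to distinct points. Each maps $E_{j+1}$ into $\widetilde E$, and $[K:E_{j+1}]<MH^\delta$. Therefore, for large $H$, their images generate a field $K'$ with
\[
[K':\Q]\le[F:\Q]\,H^{28}(MH^\delta)^M\le H^{30}.
\]
Apply (A) to $\lfloor30/\gamma\rfloor+1$ elements. For large $H$, it shows that the elements of $K'^*$ of height at most $H^{-\gamma}$ generate a group of rank at most $30/\gamma$. So our $M$ conjugates of $v$ lie in a group of rank at most $30n/\gamma$, and one of them is outside $\mathcal X^\circ$. Since $\mathcal X^\circ$ is stable under conjugation over $F$, we get $v\notin\mathcal X^\circ$.
\end{proof}

\subsection{Cosets through extremizers}
Let $\overline V\subset\Gm^4$ be the hypersurface
\begin{equation}\label{Vbar}
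(1+\theta x)(1+\theta\xi)(1+\theta Y)=(1+\theta y)(1+\theta\eta)(1+\theta X).
\end{equation}
It contains $V$, by \eqref{1-J}.

\begin{lemma}\label{lem-cosets}
Only finitely many $z\in\Sol$ with non-special exponents lie on a coset contained in $\overline V$.
\end{lemma}

\begin{proof}
For such a point, \eqref{Vbar} holds identically in $t$ after the coordinates are multiplied by suitable integer powers of $t$, not all trivial. Each nonconstant factor has the form $1+(t/t_0)^n$ with $t_0>0$. Its zeros lie on the circle $|t|=t_0$, and their least positive argument is $\pi/|n|$. Compare the least positive arguments on each circle, cancel, and repeat. This pairs the nonconstant factors on the left with those on the right, so that paired factors have the same $t_0$ and $|n|$.

Thus paired $u\in\{x,\xi,Y\}$ and $u'\in\{y,\eta,X\}$ satisfy $u=u'$ or $\theta^2uu'=1$ identically. The first alternative is excluded at $t=1$, by \eqref{XY} and because no coordinate equals $1$. So paired factors have opposite exponents. On each side the exponents add up to that of $XY$. Hence $XY$ is constant in $t$.

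If $X$ and $Y$ are constant, then all four coordinates are nonconstant. The constant terms in \eqref{J} then give $X=Y$, which is excluded. So $X$ and $Y$ are nonconstant. If they are paired with each other, then one of $x,\xi$ is paired with one of $y,\eta$. The remaining two coordinates then have product $1$. This is impossible, as they lie on the same side of $1$ at $t=1$.

Hence, up to exchanging the names $x,\xi$ or $y,\eta$, the pairs are $(x,X)$, $(Y,y)$ and $(\xi,\eta)$. This gives, for some $u>0$,
\[
\{x,\xi\}=\{u,(\theta u)^{-2}\},\qquad\{y,\eta\}=\{(\theta u)^{-1},u^2\}.
\]
The non-special points of $\Sol$ on these four rational curves form a definable set. If it were infinite, it would contain an arc parametrized by $u$. On that arc $p=1+\log\xi/\log x$ is nonconstant, because $\theta\ne1$. This contradicts Proposition~\ref{prop-arcs}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-rad}}
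Only finitely many pairs have bounded $H$. So let $(p,q)$ be non-special, with $\max(p,q^*)\le\kappa$ and $H$ large. Choose $z\in\Sol$ with these exponents and $r=\sigma_{p,q}(\lambda)$. Duality preserves the hypotheses and exchanges $P$ and $Q$, so we may assume $H=Q$. Put $K=F(z)$ and $E=F(r)$.

Since $x=X^{1/p}$ and $y=Y^{1/q}$, the positive roots $X^{1/P}$ and $Y^{1/Q}$ belong to $K$. By Proposition~\ref{prop-height},
\begin{equation}\label{small}
h(X^{1/P})=O(1/P),\qquad h(Y^{1/Q})=O(1/H).
\end{equation}
The number $Y^{1/Q}$ is not a root of unity. So (A) with $m=1$ gives $[K:F]\ge H^{1-o(1)}$. Proposition~\ref{prop-r} gives $[K:E]\le H^{o(1)}$. This proves (2). Together with \eqref{bezout}, it also verifies the first two degree conditions of Proposition~\ref{prop-solv}, for any fixed $\delta>0$.

To prove (1), assume that $E/F$ is solvable. Let $\delta_0$ be given by Proposition~\ref{prop-solv} for $\gamma=1/2$ and the line
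\[
\mathcal X=\{(v_1,v_2)\in\Gm^2:(1+\theta)v_2=1+\theta v_1\}.
\]
This line contains no coset.

{\flushleft Case 1: $P\le H^{\delta_0/5}$.} Take $v=(Y,B)\in\mathcal X(K)$. Proposition~\ref{prop-Y} gives $[K:F(v)]\le H^{\delta_0}$. We have $B^{P/q}=A^{P/p}C^{-P}\in K$, and the denominator $Q'$ of $P/q$ is at least $Q/P$. So $B^{1/Q'}\in K$, and its height is $O(P/H)$. Thus $Y^{1/Q}$ and $B^{1/Q'}$ both have height at most $H^{-1/2}$. Proposition~\ref{prop-solv} puts $v$ on a coset in $\mathcal X$, a contradiction.

{\flushleft Case 2: $P>H^{\delta_0/5}$.} The coordinates of $z$ are integer powers of $X^{1/P}$ or $Y^{1/Q}$. By \eqref{small}, Proposition~\ref{prop-solv} applies to $v=z\in\overline V$ with $\gamma=\delta_0/6$. So $z$ lies on a coset contained in $\overline V$. Since $z$ determines $(p,q)$, Lemma~\ref{lem-cosets} excludes this for large $H$. \qed

\end{document}
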